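# Confessions, Not Observations: Optimal Steering of No-Regret Agents with Hidden Actions

Claude

*Autonomous unpublished manuscript*

## Abstract

A principal wants to steer no-regret agents in a repeated extensive-form game. It does not know their utilities, and it does not see their moves: each round produces only a noisy signal. Earlier steering methods insure obedient agents against the deviations of others, and so must observe those deviations. Without that observation, steering can fail completely. We give a two-agent game in which a strict equilibrium is worth $1/3$ to the principal and needs no payments, yet no principal can guarantee more than $0$ against no-trigger-regret agents, whatever it knows and whatever messages it allows. For no-swap-regret agents the picture reverses. They can be made to confess, in one bit, that they plan to disobey, and the confession can be used to protect the others. We characterize the signals under which some compliance bonus works, at any price. Under every such signal, one bit per agent and round lets the principal learn the utilities and earn the value of the best incentive-compatible rule, net of payments. The loss after $T$ rounds with regret $R$ is $O(\sqrt{R/T})$, which is optimal even with visible moves and known utilities. With two agents, the condition on the signal is also necessary.

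## 1 Introduction

A platform assigns jobs to two contractors. Each can work carefully or cut corners, and care pays off only if the other is careful too. The platform can give private advice and pay bonuses, but it never watches the work. All it gets is an occasional noisy spot check. The contractors adapt by no-regret learning, and their costs are unknown to the platform. Careful work by both may well be an equilibrium. Can the platform bring learners to that equilibrium without paying for it in every round?

The closest papers treat such questions when moves are visible. Zhang et al. (2024) steer learners whose utilities are known. Zhang et al. (2026) remove that knowledge in normal form, and Yorulmaz & Başar (2026) remove it in extensive form. Our starting point, Anonymous (2026), separates two ways of obtaining obedience. When compliance is verifiable, a large *compliance bonus* works without learning but is paid forever. A cheaper rule can be certified as incentive compatible, but that paper leaves open how to steer to it. We ask whether the cheap rule can be reached when compliance cannot be verified.

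The usual tool is insurance: an obedient agent is compensated when someone else deviates. If moves are visible, this costs nothing once everyone obeys. If they are hidden, bad luck triggers the same payment. Adjusting payments over time does not solve the problem, because learners can disobey together in rounds that the principal cannot predict.

One party does know that a deviation is coming: the agent who plans it. We offer that agent a small bet on the signal, which it wins on average if it disobeys. Taking the bet raises the compliance bonus of the *other* agents in the same round. A lone deviator then faces an incentive-compatible rule, while several deviators switch on each other's bonuses.

**Contributions.** We take up four questions.

(1) *When can any amount of money steer?* Exactly when the signal has no *blind spot*, meaning a joint disobedience that no single agent could visibly abandon (Theorems 3.3 and 3.4).

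(2) *Can a cheap rule be steered?* Yes. Without blind spots, one bit per agent makes obedience to any incentive-compatible rule the unique correlated equilibrium, at arbitrarily small extra cost (Theorem 4.1).

(3) *What if the utilities are unknown?* The same bit reveals them up to one constant per agent. The principal earns the informed optimum up to $O(\sqrt{R/T})$, and this rate is tight (Theorem 5.2, Proposition 5.4). For two agents this gives a dichotomy over all signals (Corollary 5.3).

(4) *Are the bit and the stronger regret notion needed?* Both are. Without messages, or with trigger regret alone, the principal can lose the entire value of a strict equilibrium (Theorem 6.1).

The model comes next, followed by one section per question.

## 2 Model and Benchmark

Let $\Gamma$ be a finite perfect-recall extensive-form game with $n$ agents, terminal set $Z$, positive chance probabilities, and payoffs $u_0,\dots,u_n:Z\to[0,1]$. At least one agent has a nontrivial choice. The principal, whose payoff is $u_0$, knows everything except $u_1,\dots,u_n$. It does not see the terminal node. It sees a signal $y$ from a finite set, drawn from a known distribution that depends on that node.

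Let $A_i$ be agent $i$'s reduced pure strategies and $A=\prod_iA_i$. A profile $a\in A$ induces a terminal distribution $\pi(a)$, a signal distribution $F(a)$, and expected payoffs $u_i(a)$.

Recommendations work as in von Stengel & Forges (2008). The principal draws $r\in A$, and agent $i$ learns what $r_i$ prescribes at an information set on arriving there. Since $r_i$ is reduced, it prescribes nothing after a deviation, so delivery does not require the principal to watch play.

A *plan* chooses actions from what the agent has seen. We identify it with the induced map $\varphi_i:A_i\to A_i$ from recommended to played strategies. Obedience is $\mathrm{id}$, and $\varphi(r)=(\varphi_i(r_i))_i$. Plans are closed under composition, because an agent can treat the output of one plan as the recommendations of another.

**Definition 2.1 (Rules and benchmark).** A *rule* $(\mu,q)$ consists of a distribution $\mu$ on $A$ and payments $q_i(r,y)\ge0$. Under plans $\varphi$, agent $i$ gets
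$$U_i(\varphi)=\mathbb E_{r\sim\mu,\;y\sim F(\varphi(r))}\big[u_i(\varphi(r))+q_i(r,y)\big].$$
The rule is *$\varepsilon$-implementable* if $U_i(\varphi_i,\mathrm{id}_{-i})\le U_i(\mathrm{id})+\varepsilon$ for all $i$ and $\varphi_i$, and *implementable* if this holds with $\varepsilon=0$. Its *value* $V(\mu,q)$ is the expectation of $u_0-\sum_iq_i$ under obedience. Its *exposure* is the largest expected total payment over all $\varphi$. The benchmark $\mathrm{OPT}$ is the supremum of $V$ over implementable rules.

A *protocol* is a finite private conversation between the principal and the agents before play. After it, the principal draws $r$ and nonnegative payment functions of $y$. An agent's strategy specifies its messages, and a plan for each way the conversation may look to it. In a *one-bit protocol* each agent just sends a bit, so a strategy is a pair $x_i=(m_i,\varphi_i)$.

In round $t$ the principal picks a protocol and a public label, and the agents pick strategies $x^t$. Write $w_i^t(x)$ for agent $i$'s expected utility plus payment. The round's value is the expectation of $u_0$ minus payments at $x^t$, and $\bar V_T$ is the average value over $T$ rounds.

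**Definition 2.2 (Regret).** Agent $i$'s regret on a label, against a map $\psi$ of its strategies, is
$$\sum_t\big[w_i^t(\psi(x_i^t),x_{-i}^t)-w_i^t(x^t)\big],$$
summed over the rounds with that label. In one-bit protocols, the agents have *regret at most $R$* if this sum is at most $R$ for every agent, every label, and five maps:

- the four *resets* $b\to b'$, for $b,b'\in\{0,1\}$: if the bit is $b$, send $b'$ and obey;
- *confession*: if the bit is $0$ and the plan is not $\mathrm{id}$, send $1$ and keep the plan.

Swap regret covers all maps, so it covers these five. The resets are *trigger deviations*: if the agent's strategy would take a given action at a given information set, it switches there to a fixed continuation (Farina et al., 2022). Confession is one further map. A learner that sees its payoff function can keep its regret against $k$ maps at $O(\sqrt{T\log k})$ times the payoff range (Blum & Mansour, 2007). Our guarantees hold on every run that satisfies the regret bound.

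Most of our impossibility results exhibit a bad equilibrium in every protocol. Agents who sample such an equilibrium in each round never gain in expectation from the deviations that define it. These results therefore apply to adaptive principals who know the utilities.

**Proposition 2.3 (The benchmark is an upper bound).** *Every Nash equilibrium of every protocol has value at most $\mathrm{OPT}$. If $f$ is the smallest positive entry of $F$, then restricting to rules of exposure at most $1/f$ does not change $\mathrm{OPT}$.*

## 3 What the Signal Reveals

Suppose a project succeeds only when both agents work, and only success is observed. If both always shirk, neither can change the signal alone, so no payment can make working attractive. The following definition generalizes this obstacle.

**Definition 3.1 (Blind spot).** A *blind spot* is a distribution $\nu$ on plan profiles, not concentrated on $\mathrm{id}$, such that
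$$\mathbb E_{\varphi\sim\nu}F\big(r_i,\varphi_{-i}(r_{-i})\big)=\mathbb E_{\varphi\sim\nu}F\big(\varphi(r)\big)\qquad\text{for all }i\text{ and }r\in A.$$

**Definition 3.2 (Audit).** An *audit* consists of a distribution $\alpha$ on $A$ and scores $s_1,\dots,s_n,g$, each mapping pairs $(r,y)$ to $[0,1]$. Let $S_i(\varphi)$ and $G(\varphi)$ be the expectations of $s_i$ and $g$ when $r\sim\alpha$ and $y\sim F(\varphi(r))$. The audit has *strength* $\gamma\in(0,1]$ if, for every $\varphi\ne\mathrm{id}$,
$$\sum_i\big[S_i(\mathrm{id}_i,\varphi_{-i})-S_i(\varphi)\big]\ge\gamma,\tag{A1}$$
$$G(\varphi)\ge G(\mathrm{id})+\gamma.\tag{A2}$$

Condition (A1) rewards returning to obedience. Condition (A2) gives a single statistic that rises under every disobedience, including that of a coalition.

**Theorem 3.3 (Existence of audits).** *An audit of positive strength exists if and only if there is no blind spot.*

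*Proof idea.* Condition (A1) is the linear-programming dual of having no blind spot. The substance is that (A2) follows from it. By composing an undetectable disobedience with itself, we construct a disobedient Nash equilibrium of the game with payoffs $S_i$, which (A1) forbids. Appendix A has the details.

An audit yields a compliance bonus. With probability $1-\delta$, recommend whatever is desired. With probability $\delta$, draw $r\sim\alpha$ and pay each agent $2ns_i/(\gamma\delta)$. At every $\varphi\neq\mathrm{id}$, the gains from obeying sum to at least $2n-n$. Agents with regret at most $R$ against obedience therefore disobey in at most $R$ rounds. This needs no messages and no learning, but it can cost $2n^2/\gamma$ per round. With a blind spot, no price is enough.

**Theorem 3.4 (Blind spots prevent steering).** *If there is a blind spot, there are payoffs and a constant $c>0$ with the following property. Every protocol has a coarse correlated equilibrium in which the principal gets at most $\mathrm{OPT}-c$, even before payments. If $n=2$, the equilibrium can be taken to be a Nash equilibrium.*

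## 4 One Target: From Confession to Steering

**Setting.** Fix an audit of strength $\gamma$, a rule $(\mu,q)$ of exposure at most $B$, and $\delta\in(0,\tfrac12]$. Put
$$W=1+B,\qquad\theta=G(\mathrm{id})+\frac\gamma2,\qquad\kappa=\frac\gamma{2n},\qquad\lambda_{\rm lo}=\frac{6\delta}\gamma,\qquad\lambda_{\rm hi}=\frac{4nW}\gamma.$$

In the *confession protocol*, each agent sends a bit $m_i$. Agent $i$'s *stake* $\lambda_i$ is $\lambda_{\rm hi}$ if some other agent sent $1$, and $\lambda_{\rm lo}$ otherwise. The principal then secretly chooses a branch.

- With probability $1-\delta$, it runs the rule $(\mu,q)$.
- With probability $\delta$, it draws $r\sim\alpha$ and pays agent $i$
$$\frac{\lambda_i}\delta\Big(s_i(r,y)+\kappa\big[m_i\,g(r,y)+(1-m_i)\theta\big]\Big).$$

Sending $1$ exchanges the sure amount $\theta$ for the score $g$. It does not affect the sender's own stake or anyone's recommendations. At every strategy profile, expected payoffs lie in $[0,7nW/\gamma]$, a range that does not grow as $\delta$ shrinks.

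**Theorem 4.1 (Steering to one rule).** *Suppose $(\mu,q)$ is $\delta$-implementable. Let $x^\circ$ be the profile in which everyone sends $0$ and obeys.*

*(i) The profile $x^\circ$ is the unique correlated equilibrium of the confession protocol. Its value is at least $V(\mu,q)-10n\delta/\gamma$.*

*(ii) If the protocol is repeated under one label and the agents have regret at most $R$, then $x^t\ne x^\circ$ in at most $13n^4R/(\gamma^3\delta)$ rounds. Each such round has value at least $1-7n^2W/\gamma$.*

*Proof idea.* A silent deviator gains by confessing, and a false alarm loses the bet. A lone deviator who confesses gains by resetting, because the rule is nearly implementable. Two confessions put everyone on high stakes, where (A1) outweighs the utilities. Appendix B combines these gains into one weighted sum that is at least $\delta\gamma/n$ at every profile other than $x^\circ$. The weights do not depend on $\delta$ because the bet scales with the stake, and this is what yields the optimal rate.

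## 5 A Class of Targets: Learn, Certify, and Select

Actions alone reveal only an agent's incentives. They do not reveal how it ranks the other agents' behavior. A bit can reveal this too, if it selects what the others are told to do.

Let $d<|Z|$ be the affine dimension of $\{\pi(a):a\in A\}$. Fix $a^0$, and choose $a^1,\dots,a^d$ to maximize the volume spanned by the vectors $\pi(a^k)-\pi(a^0)$. By Cramer's rule, every $a\in A$ satisfies
$$\pi(a)-\pi(a^0)=\sum_kc_k(a)\big(\pi(a^k)-\pi(a^0)\big),\qquad|c_k(a)|\le1.\tag{1}$$
So it suffices to learn the $nd$ numbers $\Delta_{ik}=u_i(a^k)-u_i(a^0)$.

**The question $(i,k)$** runs for $L$ rounds under its own label. Let $m_t$ be agent $i$'s bit; the other bits are ignored. Each round has three steps.

1. With probability $\frac12$, draw $r\sim\alpha$ and pay every agent $j$ the amount $\Lambda s_j(r,y)$, where $\Lambda=4n/\gamma$. Otherwise recommend $a^k$ if $m_t=1$ and $a^0$ if $m_t=0$.
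2. In either branch, also pay agent $i$ a fee of $\frac12$ if $m_t=1$ and $p_t$ if $m_t=0$.
3. Let $p_{t+1}$ be $p_t+(2m_t-1)/\sqrt L$, clipped to $[0,1]$.

Start from $p_1=\frac12$ and output $\widehat\Delta_{ik}=2\bar p-1$, where $\bar p$ is the average of $p_1,\dots,p_L$.

**Lemma 5.1 (Elicitation with hidden actions).** *If the agents have regret at most $R$ and $R\ge\sqrt L$, then $|\widehat\Delta_{ik}-\Delta_{ik}|\le40nR/(\gamma L)$.*

The principal asks every question with $L=\lceil160ndR/(\gamma\delta)\rceil$ and sets $\widehat u_i(a)=\sum_kc_k(a)\widehat\Delta_{ik}$. It *certifies* the rules that are $\delta/2$-implementable for $\widehat u$. It selects a certified rule whose value is within $\delta$ of the supremum over certified rules. It then runs the confession protocol for that rule under a new label.

**Theorem 5.2 (Optimal steering with unknown utilities and hidden actions).** *Suppose there is an audit of strength $\gamma$. Let $\mathcal T$ be any class of rules of exposure at most $B$ that has an implementable member. Let $V^\star$ be the supremum of the values of its implementable members. For $\sqrt T\le R\le T$ and $\delta\in(0,\frac12]$, the principal above, selecting from $\mathcal T$, earns*
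$$\bar V_T\ \ge\ V^\star-\frac{11n\delta}\gamma-\frac{650\,n^6(1+B+d^2)}{\gamma^4}\cdot\frac R{\delta T}$$
*on every run in which the agents have regret at most $R$. In particular, if $\mathcal T$ consists of all rules of exposure at most $1/f$ and $\delta=\frac12\sqrt{R/T}$, then*
$$\bar V_T\ \ge\ \mathrm{OPT}-\mathrm{poly}\big(n,|Z|,1/\gamma,1/f\big)\sqrt{R/T}.$$

Combining this with Theorems 3.3 and 3.4 settles the two-agent case.

**Corollary 5.3 (Dichotomy for two agents).** *For every two-agent game tree and signal, exactly one of the following holds.*

*(a) There is no blind spot. For all payoffs, a principal that does not know the utilities earns $\mathrm{OPT}-O(\sqrt{R/T})$ against all agents with swap regret at most $R$ per label, where $\sqrt T\le R\le T$.*

*(b) There is a blind spot. For some payoffs, agents who play a Nash equilibrium in every round hold every principal a constant below $\mathrm{OPT}$.*

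**Proposition 5.4 (The rate is optimal).** *There is a one-agent game with visible actions and known utilities in which, for every $0<R\le T$ and every principal, an agent with swap regret at most $R$ can force $\bar V_T\le\mathrm{OPT}-\lfloor\sqrt{RT}\rfloor/T$.*

Hidden actions and unknown utilities together thus affect only the constant in the rate.

## 6 Instantiation and Boundary

**Visible paths.** Suppose the signal is the terminal node. Draw a terminal node uniformly and recommend a profile that plays toward it. Let $s_i$ indicate that $i$ obeyed on the observed path, and let $g$ indicate that someone did not. Every disobedient plan has a first deviation on the path to some terminal node. The strength is therefore at least $\chi_{\min}/|Z|$, where $\chi_{\min}$ is the least chance probability of a terminal node.

**Team production.** Suppose each agent works or shirks, and only the project's success is observed. Assume that one agent's effort always raises the success probability by at least $\eta>0$. Recommend "all work" or "all shirk" with equal probability. Let $s_i$ indicate success in the first case and failure in the second, and let $g=1-s_i$. The strength is at least $\eta/2$, for any number of agents and any complementarities.

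**A game where confession is needed.** In the game $\Gamma^\star$, chance picks one of three branches uniformly. In the *joint* branch, two agents move simultaneously. In *solo* branch $i$, only agent $i$ moves. An agent who moves chooses to work or shirk without knowing the branch.

Payoffs are zero in the solo branches. In the joint branch, shirking gives $2/3$, while working gives $1$ if the other agent works and $0$ otherwise. The principal gets $1$ if both work and $0$ otherwise. The signal names the branch. In a solo branch it also reports the mover's action, correctly with probability $4/7$.

Recommending work and paying nothing is implementable, and an agent called to move loses $1/6$ by deviating. Hence $\mathrm{OPT}=1/3$. There is also an audit of strength $\frac12\cdot\frac13\cdot\frac17=\frac1{42}$. Recommend uniformly, let $s_i$ indicate a solo report about $i$ that matches $r_i$, and let $g$ indicate a solo report that contradicts the mover's recommendation. Theorem 5.2 therefore approaches the value $1/3$.

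For the next theorem, protocols may also continue the conversation after the signal is drawn. Within a round, agents learn about play only through $\Gamma^\star$ and the principal.

**Theorem 6.1 (Trigger regret is not enough).** *Every protocol for $\Gamma^\star$ has a distribution over strategy profiles with value at most $0$, under which no agent gains from a trigger deviation or from a fixed strategy. If the agents send no messages, the distribution can be taken to be a Nash equilibrium.*

*Proof idea.* Fix the messages sent before play and by agents who do not move. A potential argument then gives a continuation equilibrium in which the bonuses cost as much as the cooperation they buy. A fixed-point argument makes those messages optimal, using a correlated draw among continuations. Trigger deviations cannot condition an early message on a later choice, so they cannot exploit that draw. Confession can. Appendix D has the full proof.

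With hidden actions, then, a certified strict margin does not make a rule steerable against no-trigger-regret agents.

## 7 Related Work and Scope

**Steering and learning through payments.** Insuring obedient players goes back to Monderer & Tennenholtz (2004), and Zhang et al. (2024) apply it to learners. For regret of order $\sqrt T$, Zhang et al. (2026) reach the optimal net value at rate $T^{-1/4}$ in unknown normal-form games with visible play. Yorulmaz & Başar (2026) observe terminal nodes and reach the optimal extensive-form correlated equilibrium with average payments $\widetilde O(T^{-1/8})$. These papers need only external regret, per context where contexts are used. Theorem 6.1 shows that such results cannot extend to hidden actions under that assumption. Certifying and selecting within a class follows Anonymous (2026). The fee update in Section 5 is a two-action case of the payment game of Zhang et al. (2026), and (1) is the barycentric spanner of Awerbuch & Kleinberg (2008). Proposition 5.4 is in the spirit of the square-root bounds of Lin & Chen (2025).

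**Contracts with hidden actions.** The benchmark is the mediated optimum of Myerson (1982), which Cacciamani et al. (2024) study algorithmically. Rahman (2012) uses secret recommendations to detect unilateral deviations. These works let the principal choose the equilibrium. Winter (2004) and Halac et al. (2021) show that making effort the unique equilibrium of a team costs more. Dütting et al. (2025) obtain constant-factor guarantees over all coarse correlated equilibria when rewards are submodular.

**Messages that remove bad equilibria.** This idea is due to earlier work, including Ma (1988) and Arya et al. (1997). Park & Song (2025) remove the cost of uniqueness through peer monitoring. Using a rare branch to make reports truthful is familiar from Abreu & Matsushima (1992). What is new here is the treatment of correlated learning dynamics with unknown utilities in general games, the condition on the signal, the optimal rate, and the separation between trigger and swap regret. The semigroup argument in Appendix A adapts the notion of a core in valued constraint satisfaction (Thapper & Živný, 2016). The potential argument in Appendix D follows Ui (2001).

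**Scope.** The principal must know the signal distribution and a bound on regret. Expected payments are bounded independently of $T$, but a single audit payment can be of order $1/\delta$. If an agent's regret scales with that size, the choice $\delta=T^{-1/6}$ in Theorem 5.2 gives the slower rate $T^{-1/6}$. We bound rounds and make no claim about computation. For three or more agents, blind spots rule out steering no-external-regret agents; whether they always rule out steering no-swap-regret agents is left open.

## References

D. Abreu and H. Matsushima. Virtual implementation in iteratively undominated strategies: Complete information. *Econometrica*, 1992.

Anonymous. Learning incentives, not utilities: Certified selection and steering in extensive-form games. Submission to ICLR 2027, 2026.

A. Arya, J. Glover, and J. Hughes. Implementing coordinated team play. *Journal of Economic Theory*, 1997.

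B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. *Journal of Computer and System Sciences*, 2008.

A. Blum and Y. Mansour. From external to internal regret. *JMLR*, 2007.

F. Cacciamani, M. Bernasconi, M. Castiglioni, and N. Gatti. Multi-agent contract design beyond binary actions. arXiv:2402.13824, 2024.

P. Dütting, T. Ezra, M. Feldman, and T. Kesselheim. Black-box lifting and robustness theorems for multi-agent contracts. arXiv:2511.19358, 2025.

G. Farina, A. Celli, A. Marchesi, and N. Gatti. Simple uncoupled no-regret learning dynamics for extensive-form correlated equilibrium. *Journal of the ACM*, 2022.

M. Halac, E. Lipnowski, and D. Rappoport. Rank uncertainty in organizations. *American Economic Review*, 2021.

T. Lin and Y. Chen. Generalized principal-agent problem with a learning agent. *ICLR*, 2025.

C.-T. Ma. Unique implementation of incentive contracts with many agents. *Review of Economic Studies*, 1988.

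D. Monderer and M. Tennenholtz. K-implementation. *JAIR*, 2004.

R. Myerson. Optimal coordination mechanisms in generalized principal-agent problems. *Journal of Mathematical Economics*, 1982.

H. Park and C.-O. Song. Non-monitoring monitoring in teams. Working paper, 2025.

D. Rahman. But who will monitor the monitor? *American Economic Review*, 2012.

J. Thapper and S. Živný. The complexity of finite-valued CSPs. *Journal of the ACM*, 2016.

T. Ui. Robust equilibria of potential games. *Econometrica*, 2001.

B. von Stengel and F. Forges. Extensive-form correlated equilibrium: Definition and computational complexity. *Mathematics of Operations Research*, 2008.

E. Winter. Incentives and discrimination. *American Economic Review*, 2004.

A. E. Yorulmaz and T. Başar. Learning and steering in incomplete-information games. arXiv:2611.07589, 2026.

B. H. Zhang, G. Farina, I. Anagnostides, F. Cacciamani, S. McAleer, A. Haupt, A. Celli, N. Gatti, V. Conitzer, and T. Sandholm. Steering no-regret learners to a desired equilibrium. *EC*, 2024.

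B. H. Zhang, T. Lin, Y. Chen, and T. Sandholm. Learning a game by paying the agents. *ICLR*, 2026.

## Appendix Roadmap

Appendix A covers Sections 2 and 3. Appendices B and C prove the steering guarantees and can be read on their own, given an audit and Proposition 2.3. Appendix D proves Theorem 6.1 and is independent of the rest.

## A Proofs for the Benchmark and the Signal

*Proof of Proposition 2.3.* Fix a Nash equilibrium of a protocol. Let $\mu$ be the law of the played profile $a$. Let $q_i(a,\cdot)$ be the conditional expectation of $i$'s payment function given $a$. Given the played profile, the signal is independent of the payment functions, so $(\mu,q)$ has the same value as the equilibrium. A plan $\varphi_i$ in this rule earns what $i$ earns in the protocol by composing $\varphi_i$ with its equilibrium plans. Hence the rule is implementable.

A Nash equilibrium of $\Gamma$ with no payments shows that implementable rules of nonnegative value exist. Take any such rule. Its expected total payment under obedience is at most $1$. Set $q_i(r,y)=0$ whenever $F(r)$ gives $y$ probability zero. This preserves the value and can only lower deviation payoffs. Each remaining signal is at most $1/f$ times as likely under $\varphi(r)$ as under $r$, so the exposure is at most $1/f$. □

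*Proof of Theorem 3.3.* The left side of (A1) vanishes at $\mathrm{id}$ and averages to zero over a blind spot. So an audit excludes blind spots. Conversely, assume there is no blind spot, and let $\alpha$ be uniform.

**Condition (A1).** For $\varphi\neq\mathrm{id}$, stack the vectors $F(r_i,\varphi_{-i}(r_{-i}))-F(\varphi(r))$ over all $i$ and $r$. The convex hull of these stacked vectors misses zero. Some linear functional is therefore positive on all of them. Apply a common increasing affine map to bring its coefficients into $[0,1]$; added constants cancel in differences of distributions. The resulting coefficients are scores $s_i(r,y)$ that satisfy (A1) for some $\gamma>0$.

Call the game with plans as strategies and payoffs $S_i$ the *score game*. In any mixed Nash equilibrium, the left side of (A1) has nonpositive expectation. Hence $\mathrm{id}$ is its unique Nash equilibrium.

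**Condition (A2).** By separation again, it suffices to show that $F$ is not in the convex hull of $\{F\circ\varphi:\varphi\ne\mathrm{id}\}$. Suppose instead that $F=\mathbb E_\nu F\circ\varphi$ with $\nu(\mathrm{id})=0$. Then $F$ is harmonic for the Markov chain $a\mapsto\varphi(a)$ on $A$, so it is constant on each recurrent class.

*Step 1: minimal maps.* Let $\mathcal S$ be the semigroup generated by the support of $\nu$. Its elements are plan profiles. Call $\psi\in\mathcal S$ *minimal* if $|\psi(A)|$ is least. If $\psi$ is minimal and $\zeta\in\mathcal S$, then $\psi\zeta$ maps $\psi(A)$ onto itself, so some positive power of $\psi\zeta$ fixes $\psi(A)$ pointwise. Thus the chain can return to any $b\in\psi(A)$ from any state $\zeta(b)$. Every state in $\psi(A)$ is therefore recurrent.

*Step 2: a random retraction.* Fix a minimal $e$. For each minimal $\psi$, let $\xi_\psi$ be a positive power of $e\psi$ that fixes $e(A)$ pointwise. The state $\xi_\psi(a)$ lies in $e(A)$ and is reachable from the recurrent state $\psi(a)$. Hence $F\circ\xi_\psi=F\circ\psi$.

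A composition $\psi$ of $k$ independent draws from $\nu$ satisfies $F=\mathbb E\,F\circ\psi$. With probability tending to $1$ as $k$ grows, it contains a fixed word for $e$ as a factor and is then minimal. So $F$ lies in the convex hull of the finitely many maps $F\circ\xi_\psi$. That is,
$$F=\mathbb E\,F\circ\xi\tag{2}$$
for a random plan profile $\xi$ whose components map $A_i$ into $e_i(A_i)$ and fix $e_i(A_i)$ pointwise.

*Step 3: $e$ is onto.* Restrict each agent in the score game to plans with image in $e_i(A_i)$, and take a Nash equilibrium of the restricted game. Against restricted opponents, (2) shows that any plan $\varphi_i$ earns the same as the random restricted plan $\xi_i\varphi_i$. The equilibrium is therefore an equilibrium of the full score game, so it is $\mathrm{id}$. Hence $e(A)=A$.

*Step 4: contradiction.* Now every $\psi$ in the support of $\nu$ is a bijection, and its inverse is one of its powers. All states are recurrent, so $F\circ\psi=F$. For every $i$ and $\varphi_i$,
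$$S_i(\varphi_i,\psi_{-i})=S_i(\psi_i^{-1}\varphi_i,\mathrm{id}_{-i})\le S_i(\mathrm{id})=S_i(\psi).$$
Thus $\psi\ne\mathrm{id}$ is a Nash equilibrium of the score game, a contradiction. Take $\gamma$ to be the smaller of the two separation margins. □

*Proof of Theorem 3.4.* Give all agents utility zero.

**The equilibrium.** Fix a protocol and a blind spot $\nu$. Consider the *scrambled* protocol: when the agents' choices determine the profile $a$, the profile $\varphi(a)$ is played instead, for a secret independent $\varphi\sim\nu$. Let $\sigma$ be a Nash equilibrium of the scrambled protocol.

In the true protocol, let the agents draw strategies from $\sigma$, draw $\varphi\sim\nu$, and compose $\varphi_i$ with their plans. They obtain their scrambled equilibrium payoffs. If agent $i$ instead uses a fixed strategy, the signal has conditional law $\mathbb E_\nu F(a_i,\varphi_{-i}(a_{-i}))=\mathbb E_\nu F(\varphi(a))$. This is its law when $i$ uses that strategy in the scrambled protocol, so $i$ does not gain. We have a coarse correlated equilibrium, and a Nash equilibrium if $\nu$ is a product.

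**The principal's payoff.** Pick $\varphi'$ in the support of $\nu$ and $i$ with $\varphi_i'\ne\mathrm{id}$. There is a sequence of recommendations along which $\varphi_i'$ obeys until the last one, which it disobeys. Let $K\subseteq A_i$ be the strategies that play this sequence. Then $\varphi_i'(K)\cap K=\emptyset$.

Let $u_0$ be the indicator of a terminal node whose path contains the sequence. Then $\mathrm{OPT}$ is that node's chance probability, and the equilibrium above gives the principal at most $\mathrm{OPT}\cdot\beta$, where
$$\beta=\max_{a_i}\Pr_\nu[\varphi_i(a_i)\in K].$$
It remains to choose the blind spot so that $\beta<1$. In general, replace $\nu$ by its average with the point mass at $\mathrm{id}$, which is again a blind spot. Then $\mathrm{id}$ keeps $a_i\notin K$ out of $K$, and $\varphi_i'$ moves $a_i\in K$ out of $K$. So $\beta<1$.

**Two agents.** Here we construct a product blind spot instead. Let $P_i$ be the Markov matrix on $A_i$ induced by $\nu$, acting on the $i$-th argument of $F$. Definition 3.1 gives $P_1F=P_2F$. The two operators commute, so $P_1^kF=P_2^kF$ for all $k$. Their Cesàro limits $\Pi_i$ satisfy $\Pi_i^2=\Pi_i=\Pi_iP_i$, and hence
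$$\Pi_1F=\Pi_2F=\Pi_1\Pi_2F.$$
The matrices induced by distributions over plans form a compact convex set closed under products. So $\Pi_i$ is induced by some distribution $\nu_i$. Some $P_i$ is not the identity, and then neither is $\Pi_i$. Thus $\nu_1\times\nu_2$ is a blind spot.

Choose $\varphi'_i$ and $K$ for this blind spot. For any $a_i$, the number $b=\Pi_i(a_i,K)$ satisfies $b=\Pi_i^2(a_i,K)\le1-b\,\nu_i(\varphi_i')$. Hence $\beta\le1/(1+\nu_i(\varphi'_i))<1$. □

## B Proof of the One-Target Theorem

*Proof of Theorem 4.1.* At $x=(m,\varphi)$, agent $i$'s expected payoff is
$$w_i(x)=h_i(\varphi)+\lambda_i\big[S_i(\varphi)+\kappa\theta+\kappa m_i(G(\varphi)-\theta)\big],$$
where $h_i(\varphi)=(1-\delta)U_i(\varphi)+\delta\,\mathbb E_{r\sim\alpha}u_i(\varphi(r))\in[0,W]$. Note that $\theta\in[0,1]$, $\kappa\le\frac12$, $\lambda_{\rm lo}\le\lambda_{\rm hi}$, and $W\le\lambda_{\rm hi}/4$.

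Let $D=\{i:\varphi_i\ne\mathrm{id}\}$ and $M=\{i:m_i=1\}$. Since $\lambda_i$ does not depend on $x_i$, the total gains from confession and from the reset $1\to0$ are
$$J_{\rm c}=\sum_{i\in D\setminus M}\lambda_i\kappa\,(G(\varphi)-\theta),$$
$$J_{\rm r}=\sum_{i\in M}\Big(h_i(\mathrm{id}_i,\varphi_{-i})-h_i(\varphi)+\lambda_i\big[S_i(\mathrm{id}_i,\varphi_{-i})-S_i(\varphi)-\kappa(G(\varphi)-\theta)\big]\Big).$$
By (A2), $G(\varphi)-\theta\ge\gamma/2$ if $D\ne\emptyset$. If $D=\emptyset$, it equals $-\gamma/2$. In particular $J_{\rm c}\ge0$. With $N=12n^2/\gamma^2$, we claim that
$$NJ_{\rm c}+J_{\rm r}\ \ge\ \delta\gamma/n\qquad\text{for every }x\ne x^\circ.\tag{3}$$
The following five cases cover all such $x$.

1. *$D\ne\emptyset$ and $M=\emptyset$.* Then $J_{\rm r}=0$ and $J_{\rm c}\ge\lambda_{\rm lo}\kappa\gamma/2=3\delta\gamma/(2n)$.

2. *$D=\emptyset$ and $M\neq\emptyset$.* Then $J_{\rm r}\ge\lambda_{\rm lo}\kappa\gamma/2=3\delta\gamma/(2n)$.

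3. *$D\not\subseteq M$ and $M\ne\emptyset$.* An agent in $D\setminus M$ has the high stake, so $NJ_{\rm c}\ge N\lambda_{\rm hi}\kappa\gamma/2=3n\lambda_{\rm hi}$. Each term of $J_{\rm r}$ is at least $-W-\lambda_{\rm hi}(1+\kappa)\ge-2\lambda_{\rm hi}$. The left side of (3) is at least $n\lambda_{\rm hi}$.

4. *$D=M=\{i\}$.* The others obey, so $\delta$-implementability gives $h_i(\mathrm{id})-h_i(\varphi)\ge-2\delta$. Only agent $i$ contributes to (A1). Hence $J_{\rm r}\ge-2\delta+\lambda_{\rm lo}(\gamma-\kappa)\ge\delta$.

5. *$\emptyset\ne D\subseteq M$ and $|M|\ge2$.* All stakes are high, and every nonzero term of (A1) appears in $J_{\rm r}$. Hence $J_{\rm r}\ge-nW+\lambda_{\rm hi}(\gamma-n\kappa)=nW$.

This proves (3).

**Part (i).** In a correlated equilibrium, $J_{\rm c}$ and $J_{\rm r}$ have nonpositive expectation. Both vanish at $x^\circ$, so (3) forces the equilibrium to be the point mass at $x^\circ$. A correlated equilibrium exists, so $x^\circ$ is one. Its value is at least
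$$(1-\delta)V(\mu,q)-\tfrac32n\lambda_{\rm lo}\ge V(\mu,q)-\delta-9n\delta/\gamma.$$

**Part (ii).** Summed over the rounds, each of $J_{\rm c}$ and $J_{\rm r}$ is at most $nR$. By (3), the number of rounds with $x^t\ne x^\circ$ is at most $(N+1)n^2R/(\delta\gamma)\le13n^4R/(\gamma^3\delta)$. At any profile, the value is at least $-B-\frac32n\lambda_{\rm hi}\ge1-7n^2W/\gamma$. □

## C Proofs for Learning and Selection

*Proof of Lemma 5.1.* **Obedience.** Keeping one's bit and obeying gains the sum of what the resets $0\to0$ and $1\to1$ gain. Each agent's regret against this change is therefore at most $2R$. The change affects neither the fee nor the law of $r$. By (A1), in a round with $\varphi\ne\mathrm{id}$ the agents' gains from it sum to at least $\Lambda\gamma/2-n=n$. In the other rounds they are zero. So at most $2R$ rounds have $\varphi\ne\mathrm{id}$.

**The bit.** Let $p^\star=(1+\Delta_{ik})/2\in[0,1]$, and define
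$$X_1=\sum_{t:\,m_t=1}(p_t-p^\star),\qquad X_0=\sum_{t:\,m_t=0}(p^\star-p_t).$$
When everyone obeys and $m_t=1$, the reset $1\to0$ gains agent $i$ exactly $p_t-p^\star$. When someone disobeys and $m_t=1$, it gains at least $p_t-\frac12-1-\Lambda/2\ge p_t-p^\star-\Lambda$, since $\Lambda\ge4$. Hence $X_1\le R+2R\Lambda$. The reset $0\to1$ gives the same bound on $X_0$.

**The fee.** Clipping does not increase the distance to $p^\star$, so
$$(p_{t+1}-p^\star)^2\le(p_t-p^\star)^2+\frac2{\sqrt L}(2m_t-1)(p_t-p^\star)+\frac1L.$$
Summing over $t$ gives $X_1+X_0\ge-\sqrt L$. Therefore
$$L|\bar p-p^\star|=|X_1-X_0|=2\max(X_0,X_1)-(X_0+X_1)\le2R+4R\Lambda+\sqrt L\le5\Lambda R.$$
Finally, $|\widehat\Delta_{ik}-\Delta_{ik}|=2|\bar p-p^\star|\le40nR/(\gamma L)$. □

*Proof of Theorem 5.2.* We bound the total shortfall from $V^\star\le1$.

**Learning.** A learning round has expected payments at most $1+n\Lambda/2$, so its shortfall is at most $4n^2/\gamma$. There are at most $ndL$ such rounds, and $L\le161ndR/(\gamma\delta)$. Their total shortfall is at most $644n^4d^2R/(\gamma^2\delta)$. If the horizon ends during learning, we are done.

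**Selection.** Otherwise $\sqrt L\le\sqrt T\le R$. Lemma 5.1 and (1) give
$$\big|\widehat u_i(a)-(u_i(a)-u_i(a^0))\big|\le\delta/4\qquad\text{for all }i\text{ and }a.$$
Expected payments are known, and the constant $u_i(a^0)$ cancels in deviation gains. So every deviation gain of every rule is estimated within $\delta/2$. All implementable rules in $\mathcal T$ are certified, and all certified rules are $\delta$-implementable. The selected rule has value at least $V^\star-\delta$.

**Steering.** By Theorem 4.1, a round at $x^\circ$ has shortfall at most $\delta+10n\delta/\gamma\le11n\delta/\gamma$. The other steering rounds have total shortfall at most $91n^6WR/(\gamma^4\delta)$.

Adding these bounds and dividing by $T$ proves the first inequality. The second follows from Proposition 2.3. □

*Proof of Proposition 5.4.* The agent works or shirks and has utility zero. The principal gets $1$ if the agent works and $0$ otherwise, so $\mathrm{OPT}=1$. Put $\varepsilon=\sqrt{R/T}$.

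Call a round *cheap* if no strategy earns an expected payment of $\varepsilon$ or more. The agent shirks in the first $\lfloor R/\varepsilon\rfloor$ cheap rounds and best responds in all other rounds. Payments are nonnegative, so each of those shirking rounds adds less than $\varepsilon$ to any regret. Its swap regret is thus at most $R$.

If there are at least $\lfloor R/\varepsilon\rfloor=\lfloor\sqrt{RT}\rfloor$ cheap rounds, the principal loses at least $1$ in that many rounds. Otherwise it loses at least $\varepsilon$ in every round, for a total of at least $\sqrt{RT}$. □

## D Proof of the Separation

*Proof of Theorem 6.1.* Fix a protocol. A *view* of agent $i$ is an information set at which it chooses between working and shirking. An *inner strategy* at a view consists of that action and a rule $\tau$ for all later messages. The *outer strategy* covers the remaining information sets: those before play, and those reached when the agent is not called to move.

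Fix independent mixed outer strategies $\sigma=(\sigma_1,\sigma_2)$. For a view $v$ of agent $i$, let $\sigma_i(v)$ be the probability that $\sigma_i$ prescribes the messages leading to $v$.

Define the *inner game*, whose players are the views. The payoff of $v$ is the expectation of $i$'s utility plus payment, times the indicator that $v$ is reached, computed as if $i$ sent the messages leading to $v$ with certainty. Agent $i$'s payoff in the protocol is the sum of its views' payoffs weighted by $\sigma_i(v)$, plus a term that does not depend on its own inner strategies.

**Step 1: payments.** Let $p(v,v')$ be the probability under $\sigma$ of the joint branch with views $v$ and $v'$. Let $c(v)$ be the largest value, over inner strategies at $v$, of
$$\mathbb E_\sigma\big[\text{payment to }i\cdot\mathbf 1\{\text{solo branch }i,\ v\text{ reached}\}\big].$$
Change the action at $v$ while keeping $\tau$. Payments in the joint branch do not change. The probability of each solo report is multiplied by at least $3/4$. Since payments are nonnegative, two facts follow.

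(a) For fixed $\tau$, working instead of shirking at $v$ raises $i$'s expected payment by at most $c(v)/4$.

(b) For either action, some $\tau$ collects expected payment at least $3c(v)/4$ on the event that $v$ is reached. Since $\tau$ does not affect utility, every best response at $v$ collects at least this much.

**Step 2: a bad equilibrium of the inner game.** For a set $\Omega$ of views, define
$$\Psi(\Omega)=\sum_{v,v'}p(v,v')\Big[\mathbf 1_{v\in\Omega}\mathbf 1_{v'\in\Omega}-\tfrac23\mathbf 1_{v\in\Omega}-\tfrac23\mathbf 1_{v'\in\Omega}\Big]+\frac14\sum_{v\in\Omega}c(v).$$
Views with $\sigma_i(v)=0$ do not affect $\Psi$. Choose a maximizer $\Omega$ that contains all of them. Force the views outside $\Omega$ to shirk, leaving their messages free, and take a Nash equilibrium of this restricted inner game.

Let $v\notin\Omega$, so that $\sigma_i(v)>0$. The other agent works only at views in $\Omega$. By (a), for every $\tau$ the gain at $v$ from working instead of shirking, multiplied by $\sigma_i(v)$, is at most $\Psi(\Omega\cup\{v\})-\Psi(\Omega)\le0$. The restricted equilibrium is therefore a Nash equilibrium of the full inner game.

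Let $P$ be the probability of the joint branch with both views in $\Omega$, and let $C=\sum_vc(v)$. Then
$$0=\Psi(\emptyset)\le\Psi(\Omega)\le P-\tfrac43P+\tfrac14C,$$
so $P\le3C/4$. The principal earns at most $P$, and by (b) it pays at least $3C/4$. The value is at most $0$. If the agents send no messages, the outer strategies are trivial, and this proves the second claim of the theorem.

**Step 3: a fixed point.** Let $\mathcal C(\sigma)$ be the set of correlated equilibria $\rho$ of the inner game for which $\sigma_1\times\sigma_2\times\rho$ has value at most $0$. It is nonempty by Step 2. It is defined by weak inequalities that are linear in $\rho$ and continuous in $\sigma$, so it is convex and has a closed graph.

Let $\mathrm{BR}_i(\sigma_{-i},\rho)$ be agent $i$'s optimal mixed outer strategies when the inner strategies are drawn independently from $\rho$. Apply Kakutani's theorem to the correspondence $\mathrm{BR}_1\times\mathrm{BR}_2\times\mathcal C$. It gives $(\sigma,\rho)$ with $\sigma_i\in\mathrm{BR}_i(\sigma_{-i},\rho)$ for both agents and $\rho\in\mathcal C(\sigma)$. The distribution $\sigma_1\times\sigma_2\times\rho$ has value at most $0$.

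**Step 4: deviations.** A deviation triggered at or after a view $v$ replaces the inner strategy at $v$ by a function of itself. It does not gain, because $\rho$ is a correlated equilibrium of the inner game.

Any other trigger deviation, and any fixed strategy, acts as follows. Depending only on the agent's drawn outer strategy, it picks a new outer strategy and fixed inner strategies at some views. The drawn outer strategy is independent of all other draws. Conditional on it, each fixed inner strategy does no better than following $\rho$. With $\rho$ followed at every view, the new outer strategy does no better than $\sigma_i$. So these deviations do not gain either. □
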